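# DUEL: Drift-robust Universal Estimation of Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner replaces its model after every sample, and its user needs to know the expected loss of the model now in use. Existing guarantees for this task assume i.i.d. data and a learner that converges or is stable. We remove both assumptions. Let $V$ be the unknown total drift of the data over $T$ rounds. We show that an adaptive window over the test-then-train losses of *any* learner has cumulative squared error $\tilde O(S+T^{1/3}(1+V)^{2/3})$. Here $S$ is the learner's *self-regret*, the amount by which it loses to the winners of duels between its own checkpoints. We then introduce DUEL, a wrapper that controls self-regret using $O(\log T)$ stored models. It raises the expected total loss by an arbitrarily small constant, and the loss of the model it deploys can be estimated with error $\tilde O(\sqrt T+T^{1/3}V^{2/3})$. If the loss is mixable, or if regret $\tilde O(\sqrt T)$ is allowed, the error for $V\ge1$ drops to $\tilde O(T^{1/3}V^{2/3})$. This is the optimal rate even for a model that never changes. We prove lower bounds that match each of these results up to logarithmic factors.

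## 1 Introduction

Deciding whether to trust, stop, or replace an online learner requires an estimate of how good its current model is. The standard tool is prequential evaluation (Dawid, 1984). Each sample is scored before it is used for training, and the scores are smoothed with a window or a fading factor. The difficulty is that past scores belong to past models and past distributions.

Pardeshi, Wilder, and Singh (2025) address the first half of this difficulty. Their estimator, OEUVRE, scores each sample on two consecutive models. On i.i.d. data its mean squared error is $O(\max\{1/t,\sigma_t\})$, where $\sigma_t$ is a known bound on how much one update can change the loss function. For online gradient descent this sums to $O(\sqrt T)$. They leave open non-stationary data, and learners such as Adam that come with no such bound.

Simply dropping stability makes the problem impossible. A learner that outputs a bad model at random times forces every estimator to have error $\Omega(T)$. But such a learner is also wasteful, because one could beat it by testing two of its recent models and keeping the better one.

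Our main observation is that this is the only obstruction. **If prequential evaluation does much worse than the minimax rate for a frozen model under drift, then the learner is beaten by its own checkpoints, by a margin proportional to the estimation error.** We call this margin self-regret.

Stability restricts how a model may be trained. Low self-regret can instead be enforced from outside, by an expert algorithm that occasionally deploys an old checkpoint. The learner runs unchanged and trains on every sample. We call this wrapper DUEL. Table 1 gives the resulting trade-off between estimation error and regret to the learner.

| Deployed model | Regret to the learner | Cumulative squared error | Result |
|---|---|---|---|
| Frozen model | – | $T^{1/3}V^{2/3}$ | Baby and Wang (2019) |
| Unmodified learner with self-regret $S$ | $0$ | $S+T^{1/3}V^{2/3}$ | Theorem 3 |
| Any learner, wrapped | any value from $1/T$ to $2^{-10}\sqrt T$ | $\sqrt T+T^{1/3}V^{2/3}$ | Theorem 4 |
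| Any learner, wrapped, mixable loss | any value $\ge 1/T$ | $T^{1/3}V^{2/3}$ | Corollary 5 |
| Any learner, wrapped and delayed | $\tilde O(\sqrt T)$ | $T^{1/3}V^{2/3}$ | Theorem 6 |

*Table 1: Minimax rates for bounded losses and drift $1\le V\le T$, up to logarithmic factors. The lower bounds are in Theorem 8. None of our methods is given $V$ or $S$.*

In particular, on i.i.d. data every wrapped learner attains, up to a logarithmic factor, the $\sqrt T$ bound that OEUVRE gives for online gradient descent. Once $V\ge T^{1/4}$, every wrapped learner is as easy to monitor as a frozen model, at essentially no cost in accuracy.

## 2 Related Work

Gama et al. (2013) prove consistency of prequential estimators for convergent learners. Progressive validation (Blum et al., 1999) needs no convergence, but it estimates the average risk of past models. OEUVRE and the Cram method (Jia et al., 2024) reach the latest model by estimating differences between successive models, which must be small. Difference estimators are also used for other slowly changing quantities (Dharangutte and Musco, 2021; Woodruff et al., 2022; Gokhale et al., 2026). In our setting, successive models can be unrelated.

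For a frozen model, loss estimation under drift amounts to tracking a mean of bounded variation. Baby and Wang (2019) obtain the rate $T^{1/3}V^{2/3}$ for that problem. Adaptive windows for drifting data appear in ADWIN (Bifet and Gavaldà, 2007) and in Han et al. (2024). Our window rule is the classical one of Lepski (1990) and Goldenshluger and Nemirovski (1997), and our drift measure is that of Besbes et al. (2015). These tools need a regular risk curve. Our contribution is to derive that regularity from a regret guarantee.

The expert algorithm inside DUEL is D-Prod (Even-Dar et al., 2008; see also Sani et al., 2014). For mixable losses we use the aggregating algorithm of Vovk (1990). Testing a candidate against an incumbent underlies monotone learning (Viering et al., 2020), reliable leaderboards (Blum and Hardt, 2015), and gated deployment (Dutta, 2026). Bhaskara et al. (2026) exploit variation among the risks of iterates to improve online-to-batch conversion.

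The principle that an unimprovable predictor must be regular also has precedents. No internal regret yields calibration (Foster and Vohra, 1998), and models that gain little from being averaged must agree (Eaton et al., 2026). We know of no earlier published use of it to estimate the current risk of an arbitrary learner on drifting data.

## 3 Problem Setup

Fix a horizon $T\ge2$, a set of models $\mathcal G$, and a loss $\ell:\mathcal G\times\mathcal Z\to[0,1]$. We assume measurability throughout. Let $\mathcal F_t$ be the history at the end of round $t$. Each round has three steps.

1. The learner proposes $f_t\in\mathcal G$, and the stream fixes a distribution $D_t$. Both are $\mathcal F_{t-1}$-measurable and otherwise arbitrary. In particular, they may react to earlier samples and deployments. The learner's coins belong to $\mathcal F_0$.
2. A *monitor*, having seen $f_1,\dots,f_t$ and $z_1,\dots,z_{t-1}$, deploys a possibly random model $g_t$ and reports an estimate $L_t$.
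3. A sample $z_t\sim D_t$ is drawn, conditionally independently of the monitor's choice.

Write $R_t(h)=\mathbb E_{z\sim D_t}\ell(h,z)$ and $r_t=R_t(g_t)$. We measure
$$
\mathrm{Err}=\mathbb E\sum_{t=1}^T(L_t-r_t)^2,\qquad
\mathrm{Reg}=\mathbb E\sum_{t=1}^T\big(r_t-R_t(f_t)\big).
$$
The target $r_t$ is the risk of the model actually deployed, with no averaging over the monitor's coins. Taking $g_t=f_t$ and a fixed distribution recovers the problem of Pardeshi et al. (2025).

Let $\delta_1=0$ and $\delta_t=\sup_h|R_t(h)-R_{t-1}(h)|$. The stream has *drift at most $V$* if $\sum_t\delta_t\le V$ almost surely. This allows both gradual and abrupt change. We use the notation
$$
\Lambda=\log(2T),\qquad \Phi=T^{1/3}(1+V)^{2/3},\qquad J=\lfloor\log_2T\rfloor,\qquad \epsilon_j=\sqrt{2\Lambda/2^j}.
$$
The letter $C$ denotes absolute constants.

### 3.1 The Window Estimator

At each scale $j\in\{0,\dots,J\}$, divide time into blocks $I_{j,q}=\{(q-1)2^j+1,\dots,q2^j\}$. For $t\in I_{j,q}$ with $q\ge2$, define
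$$
m_{j,t}=2^{-j}\sum_{s\in I_{j,q-1}}\ell(g_s,z_s),\qquad
\bar r_{j,t}=2^{-j}\sum_{s\in I_{j,q-1}}r_s,\qquad
K_{j,t}=[m_{j,t}-7\epsilon_j,\ m_{j,t}+7\epsilon_j].
$$
The *window rule* starts from $[0,1]$ and intersects it with $K_{0,t},K_{1,t},\dots$ in order. It stops when the next interval is unavailable or would make the intersection empty. The estimate $L_t$ is the midpoint of what remains. This uses only the ordinary prequential losses.

### 3.2 Duels and Self-Regret

At the end of each block $I_{j,q}$, draw a uniform time $u_{j,q}$ from the block and keep the checkpoint $c_{j,q}=g_{u_{j,q}}$.

For $q\ge4$, score $c_{j,q-3}$ and $c_{j,q-2}$ on the samples of $I_{j,q-1}$. If their mean losses differ by more than $2\epsilon_j$, the one with the lower mean wins. Otherwise a fair coin picks the winner. The winner serves as the *challenger* $e_{j,t}$ for all $t\in I_{j,q}$. In the first three blocks, set $e_{j,t}=f_1$.

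The draws and coins are independent and private. That is, they can affect the models and data of round $t$ only through the challengers $e_{j,s}$ with $s\le t$. They can therefore be implemented by reservoir sampling, with four stored models per scale.

**Definition 1** (Self-regret). The self-regret of $(g_t)$ is
$$
S=\max_{0\le j\le J}\Big(\mathbb E\sum_{t=1}^T\big[\ell(g_t,z_t)-\ell(e_{j,t},z_t)\big]\Big)_+ .
$$

Each sum inside the expectation can be computed from the stream. Low self-regret does not require a good learner, because the comparison is only with the learner's own past. Nor does it require stability. A learner that jumps among unrelated models of equal risk has $S=0$.

## 4 Self-Regret Controls Prequential Error

Call a round $t>2^j$ *rough at scale $j$* if $|r_t-\bar r_{j,t}|>5\epsilon_j$. In such a round, the bias of the window of length $2^j$ exceeds its sampling noise.

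**Lemma 2** (Rough rounds are rare). The expected number of rounds that are rough at scale $j$ is at most
$$
\frac{2S+24\cdot2^j(1+V)}{\epsilon_j}.
$$

The proof is in Appendix A.1. A duel on $2^j$ samples detects risk differences of order $\epsilon_j$, so the challenger gains about $\epsilon_j$ for each rough round. The challenger also pays for being out of date. That cost telescopes, and is only $O(2^j(1+V))$ over the whole run.

**Theorem 3.** For every model sequence $(g_t)$ and every stream with $\mathbb E\sum_t\delta_t\le V$, the window estimator satisfies
$$
\mathrm{Err}\le C\,(S+\Lambda\Phi).
$$

The proof is in Appendix A.2. With $g_t=f_t$, this is a guarantee for an unmodified learner, and the duels are needed only in the analysis. The theorem does not ask for $(r_t)$ to have small total variation. That variation can far exceed $V$, since the model changes too.

## 5 The DUEL Monitor

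### 5.1 Arbitrarily Small Regret

Theorem 3 reduces monitoring to competing with $J+1$ challengers. DUEL does so while protecting the learner's performance. Its challengers come from DUEL's own past deployments, so its regret to them is exactly its self-regret.

> **Algorithm 1: DUEL**
>
> **Input:** a regret budget $\rho\in(0,1]$.
>
> Set $\lambda=\min\{1/2,\sqrt{\log(2T/\rho)/T}\}$ and $w_{j,1}=\rho\lambda/(J+1)$ for $0\le j\le J$.
>
> For $t=1,\dots,T$:
> 1. Receive $f_t$ and put $W_t=1+\sum_jw_{j,t}$.
> 2. Deploy $g_t=f_t$ with probability $1/W_t$, and $g_t=e_{j,t}$ with probability $w_{j,t}/W_t$.
> 3. Report $L_t$ by the window rule.
> 4. Observe $z_t$ and set $w_{j,t+1}=w_{j,t}\big(1+\lambda[\ell(f_t,z_t)-\ell(e_{j,t},z_t)]\big)$.
> 5. Update the checkpoints and duels of Section 3.2.

**Theorem 4.** For every learner and every stream, DUEL has $\mathrm{Reg}\le\rho$. If $\mathbb E\sum_t\delta_t\le V$, then
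$$
\mathrm{Err}\le C\Big(\sqrt{T\log(2T/\rho)}+\Lambda\Phi\Big).
$$
DUEL stores $O(\log T)$ models and no past samples, and makes $O(\log T)$ loss evaluations per round. Every deployed model is one of $f_1,\dots,f_t$.

The proof is in Appendix A.3. No convexity is used, so the theorem covers the classification error of a neural network trained by any optimizer.

### 5.2 Mixable Losses

A loss is *$\eta$-mixable* if, for any finitely many models $h_i$ and probabilities $p_i$, some model $g$ satisfies
$$
e^{-\eta\ell(g,z)}\ge\sum_ip_ie^{-\eta\ell(h_i,z)}\qquad\text{for all }z.
$$
Examples are the squared loss and the clipped cross-entropy, provided predictions may be combined. For such losses we replace steps 2 and 4 of DUEL by the aggregating algorithm.

**Corollary 5.** For an $\eta$-mixable loss with $\eta\le1$, this variant satisfies $\sum_t[\ell(g_t,z_t)-\ell(f_t,z_t)]\le\rho$ on every sample path. On streams with drift at most $V$,
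$$
\mathrm{Err}\le C\Big(\frac1\eta\log\frac{2T}{\eta\rho}+\Lambda\Phi\Big).
$$

The proof is in Appendix A.4. Here the deployed model is a combination of checkpoints, which can be large if models cannot be merged.

### 5.3 Adaptive Delay

For general losses, the $\sqrt T$ term can be moved from the error to the regret. Run DUEL in the background with $\rho=1$, and set $g_s=f_1$ for $s\le0$. Deploy the delayed model $g'_t=g_{t-d_t}$.

The delay $d$ starts at the largest power of two not exceeding $\sqrt T$ and is constant within a phase. A phase ends as soon as its accumulated excess loss $\sum_s[\ell(g_{s-d},z_s)-\ell(g_s,z_s)]$ exceeds $4\sqrt{T\Lambda}$. The next phase uses delay $\lfloor d/2\rfloor$.

To estimate $R_t(g'_t)$, apply the window rule to the following intervals, whenever enough samples exist to form them.

- For $2^j\le d_t$, use the mean loss of $g'_t$ on $z_{t-2^j},\dots,z_{t-1}$, plus or minus $7\epsilon_j$.
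- For $2^j>d_t$, use DUEL's interval $K_{j,t-d_t}$.

**Theorem 6.** For every learner and every stream, the delayed monitor has $\mathrm{Reg}\le C\sqrt T\,\Lambda^{3/2}$. On streams with drift at most $V$, it has $\mathrm{Err}\le C\Lambda\Phi$.

The proof is in Appendix A.5. This variant uses $O(\sqrt T)$ stored models, stored samples, and evaluations per round.

For comparison, simply delaying the learner by $d$ rounds and testing on the intervening samples gives variance of order $1/d$ per round. To reach error $\Phi$ this way, one needs $d$ of order $T/\Phi$, and the resulting regret bound is of order $T^{2/3}(1+V)^{1/3}$.

### 5.4 Mixing Streams

So far, dependence between nearby samples has counted as drift. For a mixing stream, one may prefer to estimate the risk under the marginal law $P_t$ of $z_t$. Suppose that the stream is independent of all coins and that the learner sees only the samples. Define $\mathrm{Err}$, $\mathrm{Reg}$, and $V$ with $P_t$ in place of $D_t$.

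**Corollary 7.** Suppose that a known integer $1\le\tau\le T/2$ satisfies
$$
\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(z_t\mid z_1,\dots,z_{t-\tau}),P_t\big)\le\tau/T\qquad\text{for all }t.
$$
Then $\tau$ interleaved copies of DUEL achieve $\mathrm{Reg}\le4\tau(1+V)$ and $\mathrm{Err}\le C(\sqrt{\tau T\Lambda}+\tau^{2/3}\Lambda\Phi)$.

The proof, a standard thinning argument, is in Appendix A.6.

## 6 Lower Bounds

The next theorem applies to monitors much more powerful than ours. They may keep all samples, inspect every proposed model in full, deploy any model, and see $z_t$ before reporting $L_t$. The hard problem is cost-sensitive classification with costs in $\{0,1\}$.

**Theorem 8.** For each $T\ge2$ there is a cost-sensitive classification problem with the following properties.

(a) For $1\le V\le T$, every monitor has $\mathrm{Err}\ge2^{-8}T^{1/3}V^{2/3}$ on some stream with drift at most $V$, even with a frozen learner. The same holds for the squared loss, with a smaller constant.

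(b) Suppose a monitor has $\mathrm{Reg}\le2^{-10}\sqrt T$ for all learners and all streams with drift at most $\sqrt T$. Then $\mathrm{Err}\ge2^{-12}\sqrt T$ for some learner and some i.i.d. stream.

(c) For $0\le S_0\le T$, every monitor that deploys $g_t=f_t$ has $\mathrm{Err}\ge2^{-6}S_0$ for some i.i.d. stream and some learner with self-regret at most $S_0$.

The proof is in Appendix A.7. Part (a) is a standard argument, included for completeness.

In part (b), the learner emits about $\sqrt T$ bad models at unpredictable times. Avoiding them requires waiting for a test. However, the monitor cannot rule out a faint drift that favors the newest model, and under that drift waiting costs order $\sqrt T$.

Together, Theorems 4, 6, and 8 exhibit a threshold at regret $\sqrt T$. For $V=1$, the minimax error is $\tilde\Theta(\sqrt T)$ for every regret budget between $1/T$ and $2^{-10}\sqrt T$. It falls to $\tilde\Theta(T^{1/3})$ once the budget exceeds $C\sqrt T\Lambda^{3/2}$, and a larger budget does not help.

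## 7 Discussion

Online loss estimation requires neither a stable learner nor stationary data. Low self-regret suffices, and it can be enforced at negligible cost.

Our bounds hold in expectation and are summed over a known horizon. They do not provide a confidence interval at each round. They also do not replace OEUVRE for highly stable learners on i.i.d. data, where its cumulative error is $O(\log T)$. Corollary 5 and Theorem 6 are claimed to be optimal only for $V\ge1$. We have not tested DUEL empirically. Two questions remain: whether the logarithmic gaps can be closed, and whether Theorem 6 holds with logarithmic memory.

## Appendix A: Deferred Proofs

We use the Azuma–Hoeffding inequality in the following form. If $n$ martingale differences each lie in a predictable interval of length $b$, then their sum exceeds $x>0$ with probability at most $\exp(-2x^2/(nb^2))$.

On each complete block of scale $j$ we compute at most three mean losses: the prequential mean and the means of two contestants. Let $\mathcal E$ be the event that every such mean is within $\epsilon_j$ of the corresponding average of conditional risks. There are at most $2T$ complete blocks over all scales, and contestants are fixed before their test block begins. Hence
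$$
\mathbb P(\mathcal E^c)\le 6T\cdot2(2T)^{-4}\le T^{-3}.
$$
Since $\delta_t\le1$, we may assume $1+V\le T$ in all upper bounds.

### A.1 Proof of Lemma 2

Fix $j$ and drop it from the notation. Let $k=2^j$ and $Q=\lfloor T/k\rfloor$. Define
$$
a_q=r_{u_q},\qquad \omega_q=\big(|a_q-a_{q-1}|-4\epsilon\big)_+,\qquad v_q=\sum_{s\in I_{q-3}\cup\dots\cup I_q}\delta_s .
$$

**One duel.** Let $4\le q\le Q$ and $i\in\{q-3,q-2\}$. For every $s$ in the four blocks $I_{q-3},\dots,I_q$, we have $|R_s(c_i)-a_i|\le v_q$. So on $\mathcal E$, the test mean of $c_i$ is within $\epsilon+v_q$ of $a_i$.

Let $a^*$ be the value $a_i$ of the winner, and let $\bar a=(a_{q-3}+a_{q-2})/2$. For $t\in I_q$ we have $R_t(e_t)\le a^*+v_q$. On $\mathcal E$ there are two cases.

- If the test decides the duel, then $a^*\le\min\{a_{q-3},a_{q-2}\}+2v_q\le\bar a-\omega_{q-2}/2+2v_q$.
- If the coin decides it, then $|a_{q-2}-a_{q-3}|\le4\epsilon+2v_q$, so $\omega_{q-2}/2\le v_q$.

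Let $\zeta_q=(a^*-\bar a)\mathbf 1\{\text{the coin decides}\}$. The coin is fair and independent of the test, so $\mathbb E\zeta_q=0$. In all cases, including $\mathcal E^c$,
$$
R_t(e_t)\le\frac{a_{q-3}+a_{q-2}}2+\zeta_q-\frac{\omega_{q-2}}2+3v_q+2\cdot\mathbf 1_{\mathcal E^c}\qquad(t\in I_q).\tag{1}
$$

**Summing the duels.** The draws $u_{q-1}$ and $u_q$ affect no challenger before block $q+1$. They are therefore independent of $(r_s)_{s\le qk}$. In particular, $k\,\mathbb Ea_q=\sum_{s\in I_q}\mathbb Er_s$.

At most $4k$ rounds lie outside blocks $4,\dots,Q$, and $\mathbb E\sum_qv_q\le4V$. Summing (1) and using that risks lie in $[0,1]$ gives
$$
\mathbb E\sum_tR_t(e_t)\le4k+\mathbb E\sum_tr_t-\frac k2\sum_{q=2}^{Q-2}\mathbb E\omega_q+12kV+1 .
$$
By Definition 1, $\mathbb E\sum_t[r_t-R_t(e_t)]\le S$. Therefore
$$
k\sum_{q=2}^{Q-2}\mathbb E\omega_q\le2S+10k+24kV.\tag{2}
$$

**From duels to windows.** By the same independence and Jensen's inequality,
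$$
k\,\mathbb E\omega_q=\sum_{t\in I_q}\frac1k\sum_{s\in I_{q-1}}\mathbb E\big(|r_t-r_s|-4\epsilon\big)_+\ge\sum_{t\in I_q}\mathbb E\big(|r_t-\bar r_t|-4\epsilon\big)_+ .
$$
Fewer than $3k$ rounds $t>k$ lie outside blocks $2,\dots,Q-2$, and each contributes at most one. With (2), this yields
$$
\sum_{t>k}\mathbb E\big(|r_t-\bar r_t|-4\epsilon\big)_+\le2S+24k(1+V).
$$
In a rough round the positive part exceeds $\epsilon$, which proves the lemma. Only the expected drift was used. ∎

### A.2 Proof of Theorem 3

We first record a property of the window rule. Call scale $j$ *bad* in round $t$ if its interval is unavailable or misses the target. Let $N_j$ be the expected number of rounds in which scale $j$ is bad.

**Lemma 9.** For any $j^*\le J$,
$$
\mathrm{Err}\le196\,T\epsilon_{j^*}^2+392\sum_{j\le j^*}\epsilon_j^2N_j .
$$

*Proof.* Suppose that no scale up to $i$ is bad. Then all these intervals contain the target, so the rule uses all of them, and the error is at most $14\epsilon_i$. If no scale up to $j^*$ is bad, take $i=j^*$. Otherwise let $j$ be the first bad scale. If $j\ge1$, take $i=j-1$ and use $\epsilon_{j-1}^2=2\epsilon_j^2$. If $j=0$, the squared error is at most $1\le\epsilon_0^2$. ∎

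On $\mathcal E$, scale $j$ can be bad only if $t\le2^j$ or $t$ is rough at scale $j$. No round is rough when $\epsilon_j\ge1$. By Lemma 2,
$$
N_j\le2^j+1+\mathbf 1\{\epsilon_j<1\}\,\frac{2S+24\cdot2^j(1+V)}{\epsilon_j}.
$$
The $\epsilon_j$ decrease geometrically, so $\sum_{j:\epsilon_j<1}\epsilon_j\le4$. Lemma 9 now gives
$$
\mathrm{Err}\le C\Big(\Lambda T2^{-j^*}+\Lambda(j^*+1)+S+\sqrt\Lambda\,2^{j^*/2}(1+V)\Big).
$$
Choose $j^*$ so that $2^{j^*}\le(T/(1+V))^{2/3}<2^{j^*+1}$. Then
$$
T2^{-j^*}\le2\Phi,\qquad 2^{j^*/2}(1+V)\le\Phi,\qquad j^*+1\le C\Phi,\tag{3}
$$
and the theorem follows. ∎

### A.3 Proof of Theorem 4

We reproduce the D-Prod argument. Let
$$
x_{j,t}=\ell(f_t,z_t)-\ell(e_{j,t},z_t),\qquad \bar x_t=\sum_j\frac{w_{j,t}}{W_t}\,x_{j,t}.
$$
By conditional independence, $\mathbb E\bar x_t=\mathbb E[R_t(f_t)-r_t]$. The update gives $W_{t+1}=W_t(1+\lambda\bar x_t)$, and $W_1=1+\rho\lambda$. Hence
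$$
\log W_{T+1}\le\lambda\rho+\lambda\sum_t\bar x_t.\tag{4}
$$
Since $W_{T+1}\ge1$, we obtain $-\sum_t\bar x_t\le\rho$. Taking expectations gives $\mathrm{Reg}\le\rho$.

We also have $W_{T+1}\ge w_{j,T+1}$. As $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$
\log W_{T+1}\ge\log w_{j,1}+\lambda\sum_tx_{j,t}-\lambda^2T .
$$
Now $\mathbb E[x_{j,t}-\bar x_t]=\mathbb E[r_t-R_t(e_{j,t})]$. Comparing with (4) therefore gives
$$
S\le\rho+\lambda T+\frac1\lambda\log\frac{J+1}{\rho\lambda}.
$$
If $\lambda<1/2$, use $J+1\le T$ and $1/\lambda\le\sqrt T$ to conclude that
$$
S\le4\sqrt{T\log(2T/\rho)}.\tag{5}
$$
If $\lambda=1/2$, then $\log(2T/\rho)\ge T/4$, and (5) follows from $S\le T$.

DUEL depends on the private draws only through current and past challengers. So Theorem 3 applies, and gives the error bound. The resource bounds follow from Section 3.2. By induction, every checkpoint and challenger is a model that the learner has proposed. ∎

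### A.4 Proof of Corollary 5

Give the learner initial weight $1$ and each challenger initial weight $\eta\rho/(J+1)$. In each round, deploy the model that mixability provides for the normalized weights. Then multiply the weight of each expert $h$ by $e^{-\eta\ell(h,z_t)}$.

By mixability, the final total weight is at most $(1+\eta\rho)\exp(-\eta\sum_t\ell(g_t,z_t))$. Comparing this with the learner's final weight bounds the pathwise regret by $\rho$. Comparing it with a challenger's final weight gives
$$
S\le\rho+\frac1\eta\log\frac{J+1}{\eta\rho}.
$$
Theorem 3 completes the proof. ∎

### A.5 Proof of Theorem 6

Here $r_t$, $S$, and roughness refer to the background sequence $(g_t)$.

**Regret.** There are at most $1+\frac12\log_2T$ phases with positive delay. Each accumulates excess loss at most $4\sqrt{T\Lambda}+1$, and a phase with zero delay accumulates none. Adding DUEL's regret gives the stated bound.

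**Short delays are never abandoned.** For $s>d$ we have $R_s(g_{s-d})\le r_{s-d}+\sum_{s-d<i\le s}\delta_i$. On any interval $[a,b]$, bound the first $d$ delayed risks by one and telescope the rest. This gives
$$
\sum_{s=a}^b\big[R_s(g_{s-d})-r_s\big]\le d(1+V).\tag{6}
$$

Let $\mathcal E'$ be the event that the following two statements hold for every power of two $d\le\sqrt T$.

1. On every interval, $\sum_s[\ell(g_{s-d},z_s)-\ell(g_s,z_s)]$ exceeds the left side of (6) by at most $\sqrt{8T\Lambda}$.
2. For all $t$ and $j$ with $2^j\le\min\{d,t-1\}$, the mean of $\ell(g_{t-d},z_s)-R_s(g_{t-d})$ over $t-2^j\le s<t$ is at most $\epsilon_j$ in absolute value.

In both statements, each model is chosen before the samples on which it is scored. Each statement involves at most $T^3$ sums. Azuma–Hoeffding thus gives $\mathbb P(\mathcal E'^c)\le3T^3(2T)^{-4}\le1/T$.

On $\mathcal E'$, a phase with $d(1+V)\le\sqrt T$ never ends, because $\sqrt T+\sqrt{8T\Lambda}\le4\sqrt{T\Lambda}$. If $2^j>d_t$, then either $2^j>\sqrt T$ or $2^j$ is the delay of a phase that has ended. So on $\mathcal E'$,
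$$
2^j>d_t\quad\Longrightarrow\quad 2^j(1+V)>\sqrt T.\tag{7}
$$

**Counting bad rounds.** Put $v_{j,t}=\sum_{t-2^j<s\le t}\delta_s$. Work on $\mathcal E\cap\mathcal E'$, and suppose that $t>2^{j+1}$ and $v_{j,t}\le\epsilon_j$. The interval at scale $j$ is then available.

- If $2^j\le d_t$, its center is within $2\epsilon_j$ of the target $R_t(g'_t)$.
- If $2^j>d_t$, then $|R_t(g'_t)-r_{t-d_t}|\le\epsilon_j$. Its center is within $7\epsilon_j$ of the target unless $t-d_t$ is rough at scale $j$.

At most $2^jV/\epsilon_j$ rounds have $v_{j,t}>\epsilon_j$. The map $t\mapsto t-d_t$ is strictly increasing, so each rough round is counted at most once. By (7), rough rounds matter only at scales with $2^j(1+V)>\sqrt T$. At those scales, (5) gives $S\le4\sqrt\Lambda\,2^j(1+V)$.

Lemma 2 therefore gives, at every scale,
$$
N_j\le C\Big(2^j+\frac{\sqrt\Lambda\,2^j(1+V)}{\epsilon_j}\Big),
\qquad\text{so}\qquad
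\epsilon_j^2N_j\le C\Lambda\big(1+2^{j/2}(1+V)\big).
$$
Lemma 9 and (3) yield $\mathrm{Err}\le C\Lambda\Phi$. ∎

### A.6 Proof of Corollary 7

Run one copy of DUEL with $\rho=1$ on each residue class modulo $\tau$. In round $t$, give that copy the model $f_{t-\tau+1}$, where $f_s=f_1$ for $s\le0$.

For this copy, take the history before round $t$ to consist of $z_1,\dots,z_{t-\tau}$, the learner's coins, and the copy's own earlier draws. The copy then follows the protocol of Section 3 with $D_t=\mathrm{Law}(z_t\mid z_1,\dots,z_{t-\tau})$. Its horizon is at most $2T/\tau$, so its expected drift is at most $V+4$.

Summing Theorem 4 over the copies gives regret at most $\tau$ and error at most $C(\sqrt{\tau T\Lambda}+\tau^{2/3}\Lambda\Phi)$, both measured under $D_t$. Replacing $D_t$ by $P_t$ adds at most $2\tau$ to the regret. It at most doubles the error and adds a further $2\tau$. Finally, the telescoping argument of (6) shows that delaying the learner costs at most $\tau(1+V)$. ∎

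### A.7 Proof of Theorem 8

The features are $\mathcal X=\{1,\dots,4T\}$ and the actions are $\mathcal A=\{1,\dots,T\}\times\{0,1\}$. A model is a map $h:\mathcal X\to\mathcal A$. A sample is a pair $(x,y)$ with $y\in\{0,1\}^{\mathcal A}$, and the loss is $y(h(x))$.

**Part (a).** Give all actions one common $\mathrm{Bernoulli}(\mu_t)$ cost, so that every model has risk $\mu_t$. Let $k=\lceil(T/V)^{2/3}\rceil$ and $\alpha=1/(8\sqrt k)$. On successive blocks of length $k$, set $\mu_t=1/2\pm\alpha$ with independent fair signs. The drift is at most $2\alpha T/k\le V$.

At most $k$ observations carry information about the current sign. By Pinsker's inequality, their two possible laws are at total variation distance at most $1/2$. The expected posterior variance of $\mu_t$ is therefore at least $\alpha^2/2$. On average over the signs,
$$
\mathrm{Err}\ge\frac{T}{128k}\ge2^{-8}T^{1/3}V^{2/3}.
$$

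For the squared loss, let the label be $1/2$ with probability $1-\mu_t$, and a fair bit otherwise. A prediction $h$ then has risk $(h-1/2)^2+\mu_t/4$, and the same argument applies.

**Construction for parts (b) and (c).** Draw independent fair bits $s_{x,u}$ for $x\in\mathcal X$ and $u\le T$. In round $t$, draw $x_t$ uniformly. For every $u$, set
$$
y_t(u,s_{x_t,u})=\xi_{t,u},\qquad y_t(u,1-s_{x_t,u})=1,
$$
where the $\xi_{t,u}$ are independent bits. Under $\mathbb P_0$ they are all fair. Under $\mathbb P_1$, each $\xi_{t,t}$ has mean $1/2-\gamma$, with $\gamma=1/(32\sqrt T)$, and the others are fair. For each fixed $s$, the stream is i.i.d. under $\mathbb P_0$ and has drift at most $\gamma T\le\sqrt T$ under $\mathbb P_1$.

Call $x$ *unseen* in round $t$ if $x\notin\{x_1,\dots,x_{t-1}\}$. The learner has $s$ built in. It tosses independent coins $\theta_t\sim\mathrm{Bernoulli}(p)$, with $p\le1/2$, and outputs
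$$
f_t(x)=\begin{cases}(t,\ s_{x,t}\oplus\theta_t)&\text{if $x$ is unseen},\\ (t,\ s_{x,t})&\text{otherwise}.\end{cases}
$$
We bound the error on average over $s$, which implies the same bound for some fixed $s$.

Let $\mathcal H_t$ be generated by:

- the monitor's coins, all features, and all the bits $\xi$;
- all $\theta_u$ and $s_{x,u}$ with $u\ne t$;
- the table $f_t$.

On unseen points, the fair bits $s_{x,t}$ hide $\theta_t$. So $\theta_t$ is independent of $\mathcal H_t$ under both laws. On seen points, $f_t$ reveals $s_{x,t}$. So $\mathcal H_t$ determines the past samples and $g_t$. On the event $\xi_{t,t}=1$, both actions $(t,0)$ and $(t,1)$ cost one, and $\mathcal H_t$ also determines $z_t$ and $L_t$.

Let $n_t^+$ count the unseen points where $g_t(x)=f_t(x)$. Let $n_t^-$ count the unseen points where $g_t(x)$ is the other action of the form $(t,\cdot)$. Put $b_t=(n_t^+-n_t^-)/(4T)$. Under $\mathbb P_0$,
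$$
r_t=A_t+b_t\theta_t/2,
$$
where $A_t$ and $b_t$ are $\mathcal H_t$-measurable. Moreover, $b_t$ is independent of $\xi_{t,t}$. Restricting to the event $\xi_{t,t}=1$ gives
$$
\mathbb E_0(L_t-r_t)^2\ge\frac12\cdot\frac{p(1-p)}4\,\mathbb E_0b_t^2\ge\frac p{16}\,\mathbb E_0b_t^2.\tag{8}
$$

**Part (b).** Take $p=\gamma/2$. Let $Y_t$ be the fraction of $\mathcal X$ on which $g_t\ne f_t$, and let $Y=T^{-1}\sum_tY_t$.

Condition on $\mathcal H_t$ under $\mathbb P_1$. At each $x$, the action $f_t(x)$ has expected risk at most $1/2-\gamma+p=1/2-\gamma/2$. Every other action has expected risk at least $1/2$. The regret assumption therefore gives
$$
\frac{\gamma T}2\,\mathbb E_1Y\le2^{-10}\sqrt T,\qquad\text{that is,}\qquad\mathbb E_1Y\le\frac1{16}.
$$

The two laws differ only in the $T$ bits $\xi_{t,t}$, so $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le4\gamma^2T$. By Pinsker's inequality, their total variation distance is at most $1/16$. Since $Y\in[0,1]$, it follows that $\mathbb E_0Y\le1/8$.

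At least three quarters of the points are unseen, so $b_t\ge3/4-2Y_t$. Hence $T^{-1}\sum_t\mathbb E_0b_t\ge1/2$. By (8) and Jensen's inequality,
$$
\mathrm{Err}\ge\frac{pT}{64}=2^{-12}\sqrt T .
$$

**Part (c).** Take $p=S_0/(2T)$ and work under $\mathbb P_0$. Every model has risk at least $1/2$, while $\mathbb ER_t(f_t)\le(1+p)/2$ for each fixed $s$. The self-regret is therefore at most $pT/2\le S_0$. Since $g_t=f_t$, we have $b_t\ge3/4$. Then (8) gives $\mathrm{Err}\ge9pT/256\ge2^{-6}S_0$. ∎
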